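# Viscosity proximal point algorithms: the nonexpansive maps for which convergence is possible

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonexpansive map $f$ is added to the proximal point algorithm in order to select a point $q=P_Ff(q)$ in the zero set $F$ of a maximal monotone operator. In a separable Hilbert space we characterize the maps $f$ for which such a point can be approximated, strongly or weakly, whenever it exists. For these maps one explicit iteration converges (its averages, in the weak case). For every other map, including each nonzero translation of the plane, every algorithm fails on the gradient of some smooth convex function. Here an algorithm is a procedure that depends continuously on the function, or a deterministic procedure that reads values, gradients and resolvents to positive tolerances of its choice. When $F$ is bounded and contains no fixed point of $f$, we also determine the worst asymptotic error of the viscosity iteration. No algorithm that converges on well-posed problems has a smaller one.

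Keywords: Proximal point algorithm, viscosity approximation, nonexpansive map, hierarchical fixed point problem, bilevel optimization, Baire category.

Mathematics Subject Classification: 47J25, 47H05, 47H09, 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space and $A$ a maximal monotone operator on $H$, with resolvents $J_\beta=(I+\beta A)^{-1}$ and zero set $F=A^{-1}(0)$. Let $f:H\to H$ be nonexpansive and put $B=I-f$. Then $B$ is 2-Lipschitz and

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2,\qquad x,y\in H. \tag{1}$$

We use three standard facts [2]. The maps $J_\beta$ and $I-J_\beta$ are firmly nonexpansive. If $T$ is nonexpansive, $z_k\rightharpoonup z$ and $z_k-Tz_k\to b$, then $z-Tz=b$ (demiclosedness). A nonexpansive self-map of a nonempty bounded closed convex set has a fixed point.

Notation: $P_Q$ and $d(\cdot,Q)$ are the projection onto and the distance to a closed convex set $Q$. The set of weak cluster points of $\{z_k\}$ is $\omega_w(\{z_k\})$, and $\operatorname{Fix}f$ is the fixed point set of $f$.

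We are concerned with the problem

$$\text{find } q\in F \text{ such that } \langle Bq,y-q\rangle\ge0\ \text{ for all } y\in F, \tag{2}$$

that is, $q=P_Ff(q)$. Its solution set is denoted by $S$ or $S(F)$. If $A=\partial\varphi$ and $f=I-\nabla\psi$, with $\psi$ convex and $\nabla\psi$ 2-Lipschitz, then (2) asks for a minimizer of $\psi$ among the minimizers of $\varphi$.

Rockafellar's algorithm [15] need not converge strongly [8]. The viscosity method repairs this by means of a strict contraction $f$, and it converges to the unique solution of (2) [11, 18, 20]. Suzuki [17] extended the method to Meir–Keeler contractions. Boikanyo and Moroşanu [3] went on to nonexpansive maps and studied

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)J_{\beta_n}x_n+e_n. \tag{3}$$

Their results for general maps assume that each $f_n$ fixes all of $F$, or that $\sum\alpha_n<\infty$. In neither case are the limits selected by (2).

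For nonexpansive $f$, problem (2) is known as the hierarchical fixed point problem. The convergence theorems we know of impose a condition on the iterates themselves [12], or a growth condition near $F$ [1, 5, 10]. Without such conditions, $d(x_n,S)\to0$ is known for related schemes in finite-dimensional convex minimization with bounded $S$ [5, 14, 16]. Oscillation has been exhibited for particular paths [4, 6], and finite-horizon lower bounds for bilevel problems appear in [21]. These results leave open the question behind [3]: for which nonexpansive $f$ can (2) be solved for every $A$, by (3) or by anything else?

We answer this question for separable $H$ and the two classes of algorithms described in the abstract. Call a bounded sequence $\{z_k\}$ *flat at $q$* if

$$Bz_k\to Bq\quad\text{and}\quad\langle Bq,z_k-q\rangle\to0 .$$

A strongly convergent algorithm exists if and only if, for every $q\notin\operatorname{Fix}f$, all sequences flat at $q$ converge strongly to $q$. In that case an instance of (3) is such an algorithm (Theorem 4). Theorem 5 gives the criterion for weak convergence. For all remaining maps, some hypothesis on $A$ is indispensable, whatever the parameters or the form of the iteration.

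Section 2 bounds the asymptotic error of (3). Section 3 proves a matching lower bound for arbitrary algorithms, when $F$ is bounded and disjoint from $\operatorname{Fix}f$. Section 4 contains the classification and examples. Our test sequences are modelled on those of well-posed optimization [7]. The lower bound borrows the resisting oracle of [13] and the link between regularization and Baire's first class from [19].

## 2 Remarks on the viscosity algorithm

Suppose that $S\ne\emptyset$. Since $S=\operatorname{Fix}(P_Ff)$, it is closed and convex. If $q,q'\in S$, adding their variational inequalities gives $\langle Bq-Bq',q-q'\rangle\le0$. By (1), $B$ therefore takes a single value $b$ on $S$, and for any $q\in S$,

$$S=\{z\in F:\ Bz=b,\ \langle b,z-q\rangle=0\}. \tag{4}$$

Moreover, $b=0$ exactly when $F$ meets $\operatorname{Fix}f$, and then $S=F\cap\operatorname{Fix}f$.

A bounded sequence $\{z_k\}$ will be called *solving* if $\omega_w(\{z_k\})\subset S$ and $Bz_k\to b$. Constant sequences in $S$ are solving, and solving sequences are flat at every point of $S$. For a Lipschitz function $g:H\to\mathbb R$ and a nonempty closed convex set $Q\subset S$, put

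$$g^*=\sup\Big\{\limsup_{k\to\infty}g(z_k):\ \{z_k\}\text{ is solving}\Big\},\qquad \rho(Q)=\big(d(\cdot,Q)\big)^*.$$

These numbers may be infinite, and they depend on $A$ only through $F$. Define $\rho_A(Q)\le\rho(Q)$ in the same way, using only the solving sequences with $z_k-J_1z_k\to0$. We call problem (2) *well posed* if $\rho_A(\{q\})=0$ for some $q\in S$. This forces $S=\{q\}$.

Given positive numbers $\gamma_n$, we call $\{e_n\}$ *$\{\gamma_n\}$-negligible* if $e_n=e_n'+e_n''$, where $\sum\|e_n'\|<\infty$ and $\|e_n''\|/\gamma_n\to0$.

**Algorithm 1**

Step 1. Choose $x_0\in H$ and nonexpansive maps $f_n$ that converge to $f$ uniformly on bounded sets (for instance $f_n=f$).

Step 2. Choose $\alpha_n\in(0,1)$ and $\beta_n$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\beta_n>0$.

Step 3. Compute $x_{n+1}$ from (3), where the errors are $\{\alpha_n\}$-negligible.

Write $B_n=I-f_n$ and $T_n=\alpha_nf_n+(1-\alpha_n)J_{\beta_n}$. Each $T_n$ is nonexpansive.

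**Lemma 1** *Let $p\in F$, $x\in H$ and $r=x-J_{\beta_n}x$. Then $\|x-J_1x\|\le(1+1/\beta_n)\|r\|$ and*

$$2\alpha_n\langle B_nx,x-p\rangle+\frac{1-\alpha_n}{2}\|r\|^2\le\|x-p\|^2-\|T_nx-p\|^2+3\alpha_n^2\|B_nx\|^2. \tag{5}$$

Proof: The point $y=J_{\beta_n}x$ satisfies $y=J_1(y+r/\beta_n)$, so $\|y-J_1y\|\le\|r\|/\beta_n$. The first claim follows because $I-J_1$ is nonexpansive.

For (5), expand the squared norm of $T_nx-p=x-p-\alpha_nB_nx-(1-\alpha_n)r$. Then use $\langle r,x-p\rangle\ge\|r\|^2$ and $\|v+w\|^2\le3\|v\|^2+\frac32\|w\|^2$. ■

**Lemma 2** *Let $Q$ be nonempty, closed and convex, and let $T_n$ be nonexpansive maps with $\sup_{q\in Q}\|T_nq-q\|\to0$. Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose that $R,c>0$ and that, for all large $n$,*

$$d(x,Q)=R\quad\Longrightarrow\quad d(T_nx,Q)\le R-c\gamma_n. \tag{6}$$

*If $x_{n+1}=T_nx_n+e_n$ with $\{\gamma_n\}$-negligible errors, then $\limsup d(x_n,Q)\le R$.*

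Proof: Put $s_n=d(x_n,Q)$. If $s_n\ge R$, apply (6) to the point of the segment $[P_Qx_n,x_n]$ at distance $R$ from $Q$. Nonexpansiveness gives $d(T_nx_n,Q)\le s_n-c\gamma_n$. If $s_n<R$, comparison with $T_nP_Qx_n$ gives $d(T_nx_n,Q)\le R+o(1)$.

Set $t_n=s_n+\sum_{k\ge n}\|e_k'\|$ and fix $\eta>0$. For large $n$ we obtain

$$t_{n+1}\le\max\{t_n-c\gamma_n/2,\ R+\eta\}.$$

Since $\sum\gamma_n=\infty$, we have $t_n\le R+\eta$ from some index on. ■

**Theorem 1** *Let $Q\subset S$ be nonempty, bounded, closed and convex. Every sequence generated by Algorithm 1 satisfies*

$$\limsup_{n\to\infty}d(x_n,Q)\le\rho_A(Q)\le\rho(Q).$$

*In particular, if (2) is well posed, then $\{x_n\}$ converges strongly to its solution.*

Proof: We may assume that $\rho_A(Q)<\infty$. Fix $R>\rho_A(Q)$. On $Q$ we have $T_nq-q=-\alpha_nB_nq\to0$ uniformly. So it is enough to prove (6) with $\gamma_n=\alpha_n$ and some $c>0$.

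If this fails, there are $n_k\to\infty$ and points $z_k$ with

$$d(z_k,Q)=R,\qquad d(T_{n_k}z_k,Q)>R-\alpha_{n_k}/k.$$

The sequence $\{z_k\}$ is bounded. Put $q_k=P_Qz_k$ and $r_k=z_k-J_{\beta_{n_k}}z_k$. Dividing (5) by $\alpha_{n_k}$, we get for large $k$

$$2\langle B_{n_k}z_k,z_k-q_k\rangle+\frac{1-\alpha_{n_k}}{2\alpha_{n_k}}\|r_k\|^2\le\frac{2R}{k}+3\alpha_{n_k}\|B_{n_k}z_k\|^2\to0 .$$

Hence $r_k\to0$ and $\limsup\langle Bz_k,z_k-q_k\rangle\le0$. By Lemma 1, $z_k-J_1z_k\to0$, so $\omega_w(\{z_k\})\subset F$.

Fix $q\in S$. By (4), $\langle b,z_k-q_k\rangle=\langle b,z_k-q\rangle$, and by (2) the lower limit of this quantity is nonnegative. Now (1) gives

$$\tfrac12\|Bz_k-b\|^2+\langle b,z_k-q\rangle\le\langle Bz_k,z_k-q_k\rangle .$$

Therefore $Bz_k\to b$ and $\langle b,z_k-q\rangle\to0$. By demiclosedness and (4), $\{z_k\}$ is solving. Thus $R\le\rho_A(Q)$, a contradiction. ■

Remarks:

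1). If $f$ is a strict contraction, then $B$ is strongly monotone and (2) is well posed. This recovers [3, Theorem 14], without the requirement $\beta_n\to\infty$.

2). Let $F\neq\emptyset$ and let $f=I-J_1$ be the Yosida approximation, which is treated in [3] for summable $\{\alpha_n\}$. Then $B=J_1$, $S=\{P_F0\}$, and (2) is well posed. So Algorithm 1 converges strongly to the zero of least norm.

For weak convergence we use the averages $\bar x_n=\sigma_n^{-1}\sum_{k\le n}\alpha_kx_k$, where $\sigma_n=\sum_{k\le n}\alpha_k$.

**Proposition 1** *If $F\ne\emptyset$ and the sequence generated by Algorithm 1 is bounded, then $\omega_w(\{\bar x_n\})\subset S$.*

Proof: Let $p\in F$ and $r_n=x_n-J_{\beta_n}x_n$. By (5) and the monotonicity of $B$, there is a constant $M$ such that

$$2\alpha_n\langle Bp,x_n-p\rangle+\frac{1-\alpha_n}{2}\|r_n\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+M\|e_n'\|+o(\alpha_n).$$

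Summation gives $\limsup\langle Bp,\bar x_n-p\rangle\le0$ and $\sum_{k\le n}\|r_k\|^2=O(\sigma_n)$. Since $\sum_{k\le n}\alpha_k^2=o(\sigma_n)$, the Cauchy–Schwarz inequality gives $\sum_{k\le n}\alpha_k\|r_k\|=o(\sigma_n)$.

Let $w\in\omega_w(\{\bar x_n\})$ and $(v,v^*)\in A$. As $r_k/\beta_k\in A(x_k-r_k)$, monotonicity yields $\langle v^*,x_k-v\rangle\le M'\|r_k\|$ for a constant $M'$. Averaging gives $\langle v^*,w-v\rangle\le0$, so $w\in F$ by maximality.

We also have $\langle Bp,w-p\rangle\le0$ for all $p\in F$. Take $p=w+t(y-w)$ with $y\in F$ and let $t\downarrow0$. This shows that $w\in S$. ■

The case $b=0$ is handled by adding a weak anchor. The next theorem is of a known type (compare [9]), and we prove it for completeness.

**Algorithm 2**

Step 1. Choose $x_0,u\in H$, and choose $\alpha_n,\beta_n$ as in Algorithm 1.

Step 2. Choose $\theta_n\in(0,1)$ with $\theta_n\to0$ and $\sum\alpha_n\theta_n=\infty$, and put $f_n=\theta_nu+(1-\theta_n)f$.

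Step 3. Compute $x_{n+1}$ from (3), where the errors are $\{\alpha_n\theta_n\}$-negligible.

This is a special case of Algorithm 1. One may take $\alpha_n=\theta_n=(n+2)^{-1/2}$ and $\beta_n=1$.

**Theorem 2** *If $F\cap\operatorname{Fix}f\ne\emptyset$, then Algorithm 2 converges strongly to $q=P_Su$.*

Proof: Put $\gamma_n=\alpha_n\theta_n$ and $Q=\{q\}$. By Lemma 2, it suffices to verify (6) for every $R>0$ with some $c>0$. Otherwise there are $n_k\to\infty$ and $z_k$ with $\|z_k-q\|=R$ and $\|T_{n_k}z_k-q\|>R-\gamma_{n_k}/k$.

We have $B_nx=(1-\theta_n)Bx+\theta_n(x-u)$ and $Bq=0$. Put $r_k=z_k-J_{\beta_{n_k}}z_k$ and omit the index $n_k$. Then (1) and (5) give, for large $k$,

$$\frac{1-\theta-6\alpha}{\theta}\|Bz_k\|^2+2\langle z_k-u,z_k-q\rangle+\frac{1-\alpha}{2\gamma}\|r_k\|^2\le\frac{2R}{k}+6\gamma\|z_k-u\|^2\to0 .$$

Thus $Bz_k\to0$, $r_k\to0$ and $\limsup\langle z_k-u,z_k-q\rangle\le0$. The first two limits imply $\omega_w(\{z_k\})\subset S$. Since $q=P_Su$, it follows that

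$$\liminf\langle z_k-u,z_k-q\rangle=R^2+\liminf\langle q-u,z_k-q\rangle\ge R^2,$$

which is a contradiction. ■

## 3 Remarks on arbitrary algorithms

From now on $H$ is separable, with a dense sequence $\{a_i\}$. Let $\mathcal X$ be the class of convex functions $\varphi:H\to[0,\infty)$ that have a 1-Lipschitz gradient and vanish somewhere. For a nonempty bounded closed convex set $F$, let $\mathcal X_F$ consist of those $\varphi\in\mathcal X$ that vanish on $F$. We equip it with the metric

$$D(\varphi,\psi)=\sum_{i\ge1}2^{-i}\min\{1,\|\nabla\varphi(a_i)-\nabla\psi(a_i)\|\}.$$

Convergence in $D$ means pointwise convergence of the gradients. The resolvents of $\nabla\varphi$ are written $J_\beta^\varphi$.

**Lemma 3** *The space $\mathcal X_F$ is complete. The quantities $\varphi(x)$, $\nabla\varphi(x)$ and $J_\beta^\varphi x$ are jointly continuous in $(\varphi,x,\beta)$. There are dense open sets $O_j\subset\mathcal X_F$ such that $\operatorname{argmin}\varphi=F$ for every $\varphi\in\bigcap_jO_j$.*

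Proof: Fix $p\in F$. For $\varphi\in\mathcal X_F$ we have $\|\nabla\varphi(x)\|\le\|x-p\|$ and

$$\varphi(x)=\int_0^1\langle\nabla\varphi(p+t(x-p)),x-p\rangle\,dt.$$

So along a Cauchy sequence both gradients and values converge pointwise. The inequalities

$$0\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac12\|y-x\|^2$$

pass to the limit, which proves completeness. The same formulas give the continuity of values and gradients. For resolvents, put $y=J^\varphi_\beta x$. Then $\|J^\psi_{\beta'}x'-y\|\le\|x'-y-\beta'\nabla\psi(y)\|$, and the right side tends to $0$ as $(\psi,x',\beta')\to(\varphi,x,\beta)$.

Cover $H\setminus F$ by countably many closed balls $K_j$ disjoint from $F$, and let $O_j=\{\varphi:\min_{K_j}\varphi>0\}$. This set is dense, since it contains $(1-\lambda)\varphi+\frac\lambda2d(\cdot,F)^2$ for all $\varphi\in\mathcal X_F$ and $\lambda\in(0,1)$. If $\varphi\in O_j$ attains its minimum over $K_j$ at $x$, then

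$$\min_{K_j}\psi\ge\psi(x)-\|\nabla\psi(x)-\nabla\varphi(x)\|\operatorname{diam}K_j .$$

Hence $O_j$ is open. ■

By an *algorithm* for $A=\nabla\varphi$ we mean a procedure of one of two kinds. Either kind may use complete knowledge of $f$.

- A *continuous algorithm* assigns to each $\varphi\in\mathcal X$ a sequence $\{x_n(\varphi)\}$, called its run, such that each $x_n$ is continuous on every $\mathcal X_F$.
- An *oracle algorithm* is an arbitrary deterministic rule of the following form. At step $n$ it uses the previous answers to choose $v\in H$, $\beta>0$ and $\varepsilon>0$. It receives $\varphi(v)$, $\nabla\varphi(v)$ and $J^\varphi_\beta v$ with errors smaller than $\varepsilon$, and it outputs a point $x_n$. A run is any sequence of outputs obtained from admissible answers.

An algorithm converges for $\varphi$ if all its runs do. By Lemma 3, Algorithms 1 and 2 with fixed data are continuous algorithms.

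The next lemma is the main step. An arbitrarily small change of $\varphi$ produces a well-posed problem whose solution lies near any late term of a given solving sequence.

**Lemma 4** *Let $F$ be nonempty, bounded, closed and convex, with $F\cap\operatorname{Fix}f=\emptyset$. Let $\{z_k\}$ be a solving sequence for $F$, let $U\subset\mathcal X_F$ be nonempty and open, and let $\eta>0$. For every large $k$ there is $\varphi\in U$, with a bounded set of minimizers, such that (2) is well posed for $A=\nabla\varphi$ and its solution $y$ satisfies $\|y-z_k\|\le\eta$.*

Proof:

Step 1: We find $\psi\in U$ that vanishes near $z_k$ for all large $k$. Take $\varphi_0\in U$, put $G_i=\nabla\varphi_0(a_i)$, and define

$$V=\{v:|\langle G_i,v\rangle|\le\varepsilon\ \text{ for } i\le N\},\qquad \psi(x)=\inf_{v\in V}\varphi_0(x-v).$$

Then $\psi$ is convex, $0\le\psi\le\varphi_0$, and $\psi=0$ on $F+V$. The function $\frac12\|\cdot\|^2-\psi$ is convex, being a supremum of convex functions. A continuous convex function with this property has a 1-Lipschitz gradient [2, Theorem 18.15]. So $\psi\in\mathcal X_F$.

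For $i\le N$ and $h\in H$,

$$\varphi_0(a_i)+\langle G_i,h\rangle-\varepsilon\le\psi(a_i+h)\le\varphi_0(a_i)+\langle\nabla\psi(a_i),h\rangle+\tfrac12\|h\|^2 .$$

The choice $h=G_i-\nabla\psi(a_i)$ gives $\|h\|^2\le2\varepsilon$. Thus $\psi\in U$ if $N$ is large and $\varepsilon$ is small. Fix such $N$ and $\varepsilon$.

Since $\{z_k\}$ is bounded and its weak cluster points lie in $F$, we have $z_k\in F+\frac12V$ for large $k$. Decrease $\eta$ so that $\frac12V$ contains the closed ball of radius $\eta$ about $0$. Then $\psi$ vanishes on the closed ball of radius $\eta$ about $z_k$.

Step 2: We construct a ball $C\supset F$ with a point of $S(C)$ near $z_k$. Fix $q\in S(F)$, so that $b=Bq\neq0$. Choose $L>0$ with $\|x-z_k\|\le L$ for all $x\in F$ and all $k$. Let $\tau\in(0,1)$ satisfy $2\tau\le L^2\|b\|^2$. For large $k$, the point $w=z_k$ satisfies

$$\|Bw-b\|\le\tau^2,\qquad|\langle b,w-q\rangle|\le\tau^2 .$$

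Define the closed ball

$$C=\{x:\ \langle b,x-w\rangle+2\tau\ge\tau L^{-2}\|x-w\|^2\}.$$

For $x\in F$ we have $\langle b,x-w\rangle\ge-\tau^2$, so $F\subset C$. Put $t=2(\tau-\tau^2)b/\|b\|^2$. Then $\|t\|\le2\tau/\|b\|$, and the restriction on $\tau$ gives $w-t\in C$.

Take $y\in S(C)$, which exists because $C$ is bounded, and put $s=\|y-w\|$. The variational inequality for $y$ and (1) give

$$0\ge\langle By,y-w+t\rangle\ge\tfrac12\|By-Bw\|^2+\langle By-Bw,t\rangle+\langle Bw,y-w+t\rangle .$$

Hence $\langle Bw,y-w+t\rangle\le\frac12\|t\|^2$. On the other hand, $y\in C$ implies $\langle b,y-w+t\rangle\ge\tau L^{-2}s^2-2\tau^2$. Combining these estimates,

$$\tau L^{-2}s^2\le2\tau^2+\tfrac12\|t\|^2+\tau^2(s+\|t\|).$$

So $s^2\le M\tau(1+s)$, where $M$ depends only on $L$ and $\|b\|$. Fix $\tau$ so small that this forces $s\le\eta$ and $2s+\tau^2<\|b\|$. Then $\psi(y)=0$ by Step 1. Also $By\ne0$, since $\|By-b\|\le2s+\tau^2$.

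Step 3: Put $\varphi=(1-\lambda)\psi+\frac\lambda2d(\cdot,C)^2$. For small $\lambda>0$, this function belongs to $U$. Its set of minimizers is $F'=C\cap\{\psi=0\}$. Since $y\in F'\subset C$, we have $y\in S(F')$.

To prove well-posedness, let $\{v_j\}$ be a solving sequence for $F'$ with $v_j-J_1^\varphi v_j\to0$. The points $v_j'=J_1^\varphi v_j$ satisfy

$$\varphi(v_j')\le\langle\nabla\varphi(v_j'),v_j'-y\rangle=\langle v_j-v_j',v_j'-y\rangle\to0.$$

Therefore $v_j-P_Cv_j\to0$, and so $\langle By,P_Cv_j-y\rangle\to0$. Now $y$ minimizes the nonzero functional $\langle By,\cdot\rangle$ over the ball $C$. If $R_C$ is its radius, then

$$\langle By,x-y\rangle\ge\frac{\|By\|}{2R_C}\|x-y\|^2,\qquad x\in C.$$

It follows that $v_j\to y$. ■

**Theorem 3** *Let $F$ be nonempty, bounded, closed and convex, with $F\cap\operatorname{Fix}f=\emptyset$. Let $\mathcal G$ be a nonempty countable family of Lipschitz functions on $H$. Consider an algorithm with the following property: whenever $\varphi\in\mathcal X_F$ has a bounded set of minimizers and gives a well-posed problem with solution $y$, every run satisfies*

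$$\limsup_{n\to\infty}g(x_n)\ge g(y),\qquad g\in\mathcal G. \tag{7}$$

*Then there are $\varphi\in\mathcal X_F$ with $\operatorname{argmin}\varphi=F$ and a run for $\varphi$ such that*

$$\limsup_{n\to\infty}g(x_n)\ge g^*,\qquad g\in\mathcal G, \tag{8}$$

*where $g^*$ refers to $F$. For a continuous algorithm, these functions $\varphi$ form a residual subset of $\mathcal X_F$.*

Proof: Conclusion (8) consists of countably many requirements, one for each $g\in\mathcal G$, each rational $t<g^*$ and each integer $N$:

$$g(x_n)>t\quad\text{for some } n\ge N. \tag{9}$$

Given $g$ and $t$, choose a solving sequence with $\limsup g(z_k)>t$. By Lemma 4, every nonempty open set $U$ contains a function $\varphi$ to which (7) applies and whose solution has $g(y)>t$. Every run for this $\varphi$ satisfies (9).

For a continuous algorithm, the set of functions satisfying (9) is thus dense, and it is open. Lemma 3 and Baire's theorem finish the proof.

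For an oracle algorithm, enumerate the requirements. We construct finite lists of answers $\pi_j$, each extending the previous one, and nonempty open sets $U_j$ such that $\pi_j$ is admissible for all functions in $U_j$. Start with the empty list $\pi_1$ and $U_1=\mathcal X_F$.

Given $\pi_j$ and $U_j$, choose $\varphi\in U_j$ as above for the $j$th requirement. Continue $\pi_j$ with exact answers for $\varphi$, for at least one step and until that requirement is met. Call the resulting list $\pi_{j+1}$. By Lemma 3, the functions for which $\pi_{j+1}$ is admissible form an open set $W$, and $\varphi\in W$. Let $U_{j+1}$ be an open ball of radius at most $1/j$ whose closure lies in $U_j\cap W\cap O_j$.

By completeness, the sets $U_j$ have a common element. Its set of minimizers is $F$, all the lists are admissible for it, and the corresponding run meets every requirement. ■

Remarks:

1). Condition (7) holds for every Lipschitz $g$ if the algorithm converges strongly on these well-posed problems. It holds for every convex Lipschitz $g$ if the algorithm converges weakly on them.

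2). Randomization does not help a continuous algorithm. Suppose that $x_n(\varphi,\omega)$ is continuous in $\varphi$ and measurable in $\omega$, and that (7) holds almost surely. By Fatou's lemma, the probability of (9) is lower semicontinuous in $\varphi$. It equals $1$ on a dense set, hence on a residual set. So (8) holds almost surely for a residual set of functions.

**Corollary 1** *Let $F$ be as in Theorem 3, and let $Q\subset S(F)$ be nonempty, closed and convex.*

(i) *Algorithm 1, with any fixed data, satisfies $\limsup d(x_n,Q)\le\rho(Q)$ for every maximal monotone $A$ with zero set $F$. For a residual set of $\varphi\in\mathcal X_F$, the set of minimizers is $F$, equality holds, and every point of $S(F)$ is a strong cluster point of $\{x_n\}$.*

(ii) *Suppose that an algorithm converges weakly to the solution of every well-posed problem with $\varphi\in\mathcal X$. Then it has a run with $\limsup d(x_n,Q)\ge\rho(Q)$ for some $\varphi\in\mathcal X$ whose set of minimizers is $F$.*

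Proof: For (i), use Theorem 1 and apply Theorem 3 to $d(\cdot,Q)$ and the functions $-\|\cdot-z\|$, with $z$ in a countable dense subset of $S(F)$. For (ii), use $d(\cdot,Q)$ alone. ■

For such $F$, Algorithm 1 therefore converges strongly for all operators with zero set $F$ if and only if two conditions hold: $S=\{q\}$, and $z_k\rightharpoonup q$ together with $Bz_k\to Bq$ implies $z_k\to q$. In finite dimensions $\rho(S)=0$, so for a residual set of functions the cluster set of the iterates is exactly $S$.

## 4 Admissible viscosity maps

Fix a nonexpansive map $f$ on the separable space $H$, and fix the data of Algorithm 2.

**Theorem 4** *The following statements are equivalent.*

(a) *Algorithm 2 converges strongly to a point of $S$ for every maximal monotone $A$ with $S\ne\emptyset$.*

(b) *Some algorithm converges strongly to a point of $S$ for every $\varphi\in\mathcal X$ with a bounded set of minimizers.*

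(c) *For every $q\notin\operatorname{Fix}f$, every sequence flat at $q$ converges strongly to $q$.*

**Theorem 5** *The following statements are equivalent.*

(a′) *The averages $\bar x_n$ of Algorithm 2 converge weakly to a point of $S$ for every maximal monotone $A$ with $S\ne\emptyset$.*

(b′) *Some algorithm converges weakly to a point of $S$ for every $\varphi\in\mathcal X$ with a bounded set of minimizers.*

(c′) *For every $q\notin\operatorname{Fix}f$ there is $R<\infty$ such that every sequence $\{z_k\}$ flat at $q$ converges weakly to $q$ and satisfies $\limsup\|z_k-q\|\le R$.*

Proof of Theorems 4 and 5:

Step 1: The iterates and their averages define continuous algorithms, and $S\ne\emptyset$ when $F$ is nonempty and bounded. So (a) implies (b), and (a′) implies (b′).

Step 2: Let $S\neq\emptyset$. If $F$ meets $\operatorname{Fix}f$, Theorem 2 gives strong convergence of the iterates, and hence of their averages.

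Otherwise take $q\in S$. Then $q\notin\operatorname{Fix}f$, and all solving sequences are flat at $q$. Under (c) we have $\rho(\{q\})=0$, so $x_n\to q$ by Theorem 1. Under (c′) we have $S=\{q\}$ and $\rho(\{q\})<\infty$. Then $\{x_n\}$ is bounded by Theorem 1, and $\bar x_n\rightharpoonup q$ by Proposition 1. Thus (c) implies (a), and (c′) implies (a′).

Step 3: Assume (b′), which also follows from (b), and let $q\notin\operatorname{Fix}f$. Suppose that a sequence flat at $q$ has a weak cluster point $z\ne q$. Then $Bz=Bq$ and $\langle Bq,z-q\rangle=0$.

Take $F=[q,z]$. Both endpoints lie in $S(F)$, and $F\cap\operatorname{Fix}f=\emptyset$ because $b=Bq\ne0$. Apply Theorem 3 to the two functions $\pm\langle\cdot-q,z-q\rangle$. We obtain a run with

$$\liminf\langle x_n-q,z-q\rangle\le0<\|z-q\|^2\le\limsup\langle x_n-q,z-q\rangle .$$

This run does not converge weakly, contrary to (b′). So every sequence flat at $q$ converges weakly to $q$.

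Now take $F=\{q\}$. Its solving sequences are exactly the sequences flat at $q$. Theorem 3, with $g=\|\cdot-q\|$, gives a function with unique minimizer $q$ and a run such that $\limsup\|x_n-q\|\ge\rho(\{q\})$. Under (b′) this run is bounded, which proves (c′). Under (b) it converges strongly to $q$, which proves (c). ■

In finite dimensions, (c) and (c′) both say that there are no distinct points $q,z$ with $Bq=Bz\ne0$ and $\langle Bq,z-q\rangle=0$.

Examples:

1). Let $H=\mathbb R^d$ and $f=I-\nabla\psi$, where $\psi$ is convex and $\nabla\psi$ is 2-Lipschitz. By (4), the condition says that $\psi$ is not constant on any nondegenerate segment disjoint from its set of minimizers. So for $d\ge2$ and a nonzero linear $\psi$, no algorithm of either kind has convergent iterates for every smooth convex bilevel problem with upper objective $\psi$.

2). Let $f=P_C$, so that (2) asks for a zero of $A$ nearest to $C$. If $C$ is a closed ball and $q\notin C$, then $Bz_k\to Bq$ implies $z_k\to q$, so (c) holds. If $C$ is a cube in $\mathbb R^d$ with $d\ge2$, then (c′) fails above each facet.

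3). Let $f\ne I$ be linear. If $B$ is bounded below, then (c) holds, even when $f$ is an isometry. Otherwise there are unit vectors $v_k$ with $Bv_k\to0$. Applying (1) to the adjoint of $f$ gives $B^*v_k\to0$. So $\{q+tv_k\}$ is flat at $q$ for all $q$ and $t$, and (c′) fails.

4). Let $H$ be infinite-dimensional, $f(x)=x-b$ with $b\ne0$, and $F=\{0\}$. Multiples of an orthonormal sequence are solving, so $\rho(\{0\})=\infty$. By Corollary 1, Algorithm 1 is unbounded for a residual set of functions in $\mathcal X_{\{0\}}$, although each of them has $0$ as its only minimizer.

Theorems 3–5 do not cover discontinuous rules that receive exact answers. The last result shows that such rules also fail for a translation of $\mathbb R^3$, if nonsmooth functions are allowed.

**Proposition 2** *Let $H=\mathbb R^3$ and $f(\xi)=\xi-(0,1,0)$. No deterministic rule that evaluates one resolvent of $\partial\varphi$ exactly at each step converges to a point of $S$ for every continuous convex $\varphi$ with a nonempty compact set of minimizers.*

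Proof: Here $S$ consists of the points of $F$ with least $\xi_2$. We construct $\varphi=h^2$, where $h=\sup\{0,\ell_1,\ell_2,\dots\}$ and the $\ell_i$ are 1-Lipschitz affine functions, added one at a time. The first six constraints $\ell_i\le0$ define the cube $[-1,1]^3$. At each stage the zero set has the form $P\times K$, where $P\supset[-1,1]\times[0,1]$ and $K$ is a nondegenerate closed interval. The final zero set is therefore nonempty and compact, and the final $h$ is finite and 1-Lipschitz.

Before answering a query $(v,\beta)$, add a constraint on $\xi_3$ that shrinks $K$ so as to exclude $v_3$. Then return the resolvent value $y$ for the current function. We have $h(y)>0$. Indeed, $\partial(h^2)=\{0\}$ wherever $h=0$, so $h(y)=0$ would give $y=v$, which has been excluded.

Scale each later constraint by a positive factor so small that it is at most $h(y)/2$ on the unit ball about each earlier answer $y$. Then $h$ never changes on some neighbourhood of $y$, so all answers are exact for the final function.

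The construction runs in phases $j=1,2,\dots$. Phase $j$ begins by adding the constraint

$$\xi_2\ge-4^{-j}\big(2+(-1)^j\xi_1\big).$$

On $|\xi_1|\le1$ it implies all earlier lower bounds on $\xi_2$. So the lowest point of $P$ has $\xi_1=(-1)^j$. The phase ends at the first subsequent output with $(-1)^j\xi_1>1/2$.

If some phase $j$ never ends, every solution of the final problem has $\xi_1=(-1)^j$, and the outputs do not converge to a solution. If every phase ends, the first coordinates of the outputs do not converge. ■
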